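\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vb}{{\bm{b}}}
\newcommand{\vk}{{\bm{k}}}
\newcommand{\vq}{{\bm{q}}}
\newcommand{\vr}{{\bm{r}}}
\newcommand{\vu}{{\bm{u}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\vdelta}{{\bm{\delta}}}
\newcommand{\vDelta}{{\bm{\Delta}}}
\newcommand{\mI}{{\bm{I}}}
\newcommand{\mM}{{\bm{M}}}
\newcommand{\mP}{{\bm{P}}}
\newcommand{\mU}{{\bm{U}}}
\newcommand{\mW}{{\bm{W}}}
\newcommand{\mX}{{\bm{X}}}
\newcommand{\qry}{{\textit{qry}}}
\newcommand{\key}{{\textit{key}}}
\newcommand{\val}{{\textit{val}}}
\newcommand{\out}{{\textit{out}}}
\newcommand{\inp}{{\textit{in}}}
\DeclareMathOperator{\MHSA}{MHSA}
\DeclareMathOperator{\Conv}{Conv}

\title{On Expressing Convolutional Layers with Self-Attention:\\ A Shorter Proof}
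\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{cordonnier2020} proved that self-attention with $K^2$ heads and a relative positional encoding of dimension at least three can express every $K\times K$ convolution. Their proof designs an encoding whose attention scores are squared distances on the pixel grid. Is such a design needed? We show that it is not. Give the shifts arbitrary distinct unit vectors, and let each head use the vector of its own shift as its query. The theorem then follows in one paragraph, because two distinct unit vectors have inner product less than one. The argument needs only two dimensions and applies to kernels of every shape.
\end{abstract}

\section{Introduction}

A convolutional layer reads a fixed window around each pixel, whereas a self-attention layer \citep{vaswani2017} takes weighted averages over the whole input. \citet{cordonnier2020} showed that the second operation can reproduce the first. Their plan is to devote one head to each shift in the window. The obstacle is that all heads share one positional encoding, whose dimension must stay at three however large the window is. They overcome it with a \emph{quadratic encoding}: shifts are lifted to a paraboloid, each head receives a suitably chosen normal vector, and completing a square shows that its scores peak at the intended pixel.

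\textit{How much of this geometry does the theorem require?} It requires none of the geometry of the grid. A head has to recognize its own shift, but it need not know how far away the other shifts are.

\paragraph{Contributions.}
We keep the plan of one head per shift and dispense with the designed encoding.
\begin{itemize}
\item[I.] We give a one-paragraph proof of the full theorem, with no auxiliary lemma and no case distinction on the number of channels. Its only tool is lookup by unit vectors, a standard device in the theory of transformers (see Section~\ref{sec:related}).
\item[II.] The same paragraph proves more. Dimension two suffices, the kernel may have any shape, and \emph{every} encoding by distinct unit vectors works.
\end{itemize}
Like the original, our proof lets the attention scores grow to infinity. Appendix~\ref{app:limit} shows that the theorem would be false without a limit. Appendix~\ref{app:scalar} lowers the dimension to one by a different argument, and removes the limit at the price of one more head. The main proof uses neither appendix.

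\section{Background on Attention and Convolution}

We first fix the model, which is that of \citet[Section~2]{cordonnier2020}. All vectors are rows. We write $[\mM\ \bm{0}]$ for $\mM$ followed by as many zero columns as the context requires, possibly none. The symbol $\mI$ denotes a possibly rectangular matrix with ones on the main diagonal and zeros elsewhere.

\subsection{The Convolutional Layer}

An image $\mX$ on a finite grid $\Omega\subset\Z^2$ has a value $\mX_\vk\in\R^{D_\inp}$ at every pixel $\vk\in\Omega$. A convolutional layer with $C$ output channels consists of a finite set of shifts $S\subset\Z^2$, matrices $\mW_\vDelta\in\R^{D_\inp\times C}$ and a bias $\vb\in\R^C$. It computes
\begin{equation}
\Conv(\mX)_\vq := \vb+\sum_{\vDelta\in S}\mX_{\vq+\vDelta}\,\mW_\vDelta
\label{eq:conv}
\end{equation}
at every \emph{interior} pixel, that is, at every $\vq\in\Omega$ with $\vq+S\subseteq\Omega$. For a $K\times K$ kernel, $S$ is a square of $K^2$ shifts.

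\subsection{The Multi-Head Self-Attention Layer}

Each of the $N_h$ heads gives a \emph{score} $A^{(h)}_{\vq,\vk}$ to every query pixel $\vq$ and key pixel $\vk$. The attention probabilities and the output are
\begin{equation}
a^{(h)}_{\vq,\vk} := \frac{\exp A^{(h)}_{\vq,\vk}}{\sum_{\vk'\in\Omega}\exp A^{(h)}_{\vq,\vk'}},
\qquad
\MHSA(\mX)_\vq := \vb_\out+\sum_{h}\Big(\sum_{\vk\in\Omega}a^{(h)}_{\vq,\vk}\,\mX_\vk\Big)\mW^{(h)}_\val\mW^{(h)}_\out,
\label{eq:mhsa}
\end{equation}
where $\mW^{(h)}_\val\in\R^{D_\inp\times D_h}$, $\mW^{(h)}_\out\in\R^{D_h\times D_\out}$ and $\vb_\out\in\R^{D_\out}$. The sum over $h$ is the usual concatenation of heads followed by a projection, written block by block.

\subsection{Relative Positional Encoding}

A relative encoding attaches a vector $\vr_\vdelta\in\R^{D_p}$ to each shift $\vdelta\in\Z^2$ and is common to all heads. The scores, whose form goes back to \citet{dai2019}, are
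\begin{equation}
A_{\vq,\vk} := \big\langle \mX_\vq\mW_\qry+\vu,\ \mX_\vk\mW_\key\big\rangle
+\big\langle \mX_\vq\mW_\qry+\vv,\ \vr_{\vk-\vq}\widehat{\mW}_\key\big\rangle .
\label{eq:score}
\end{equation}
Every head has its own $\mW_\qry,\mW_\key\in\R^{D_\inp\times D_k}$, $\widehat{\mW}_\key\in\R^{D_p\times D_k}$ and $\vu,\vv\in\R^{D_k}$. As in the original construction, the key dimension satisfies $D_k\ge D_p$.

\section{Convolution from Distinct Unit Vectors}
\label{sec:main}

We say that self-attention \emph{expresses} a convolutional layer if there are parameters, depending on a scale $\alpha$, such that
\[
\lim_{\alpha\to\infty}\MHSA(\mX)_\vq=[\Conv(\mX)_\vq\ \bm{0}]
\qquad\text{for every image $\mX$ and every interior pixel $\vq$.}
\]
This is the sense in which \citet{cordonnier2020} establish their theorem: the limit is taken in the proof of their Lemma~2.

\begin{theorem}
\label{thm:main}
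Let $D_p\ge2$. Every convolutional layer with $N_h$ shifts and $C=\min(D_h,D_\out)$ output channels is expressed by a self-attention layer that has $N_h$ heads of dimension $D_h$, output dimension $D_\out$ and a relative encoding in $\R^{D_p}$. Any family $(\vr_\vdelta)_{\vdelta\in\Z^2}$ of pairwise distinct unit vectors can serve as the encoding.
\end{theorem}

Theorem~1 of \citet{cordonnier2020} is the case in which $D_p\ge3$ and $S$ is a $\sqrt{N_h}\times\sqrt{N_h}$ square. The variants that they discuss are covered as well:
\begin{itemize}
\item \emph{Padding}: take $\Omega$ to be the zero-padded grid, so that all pixels of the original image are interior.
\item \emph{Stride}: subsample the outputs of both layers in the same way.
\item \emph{Dilation}: a dilated kernel is one more choice of $S$.
\end{itemize}

\subsection*{Proof of Main Theorem}

\begin{proof}
Fix pairwise distinct unit vectors $\vr_\vdelta\in\R^{D_p}$, which exist because a circle has infinitely many points. Index the heads by the shifts $\vDelta\in S$, put $\vb_\out=[\vb\ \bm{0}]$, and give head $\vDelta$ the parameters
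\begin{equation}
\vv=[\alpha\,\vr_\vDelta\ \bm{0}],\qquad
\mW_\val=[\mW_\vDelta\ \bm{0}],\qquad
\widehat{\mW}_\key=\mI,\qquad
\mW_\out=\mI,
\label{eq:params}
\end{equation}
with $\mW_\qry$, $\mW_\key$ and $\vu$ equal to zero. Its scores \eqref{eq:score} are then $\alpha\langle\vr_\vDelta,\vr_{\vk-\vq}\rangle$. Let $\vq$ be interior. The inner product equals $1$ at the pixel $\vk=\vq+\vDelta$. At every other pixel it is less than $1$, since the two unit vectors differ. As $\Omega$ is finite,
\begin{equation}
a^{(\vDelta)}_{\vq,\vq+\vDelta}
=\Big(1+\sum_{\vk\ne\vq+\vDelta}e^{-\alpha(1-\langle\vr_\vDelta,\vr_{\vk-\vq}\rangle)}\Big)^{-1}
\xrightarrow[\alpha\to\infty]{}1,
\label{eq:limit}
\end{equation}
so the other probabilities of this head tend to $0$. Because $C\le D_h$ and $C\le D_\out$, we have $\mW_\val\mW_\out=[\mW_\vDelta\ \bm{0}]$, and \eqref{eq:mhsa} gives
\[
\MHSA(\mX)_\vq\xrightarrow[\alpha\to\infty]{}
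[\vb\ \bm{0}]+\sum_{\vDelta\in S}\mX_{\vq+\vDelta}\,[\mW_\vDelta\ \bm{0}]
=[\Conv(\mX)_\vq\ \bm{0}].\qedhere
\]
\end{proof}

\paragraph{Remark on the steps removed.}
The original proof aims for scores of the form $-\alpha(\|\vdelta-\vDelta\|^2+c)$ and checks that $c$ cancels in the softmax. It then introduces two families of vectors, $\vr_\vdelta=(\|\vdelta\|^2,\delta_1,\delta_2)$ and $\vv=-\alpha(1,-2\Delta_1,-2\Delta_2)$, and completes the square to match them with $c=-\|\vDelta\|^2$. Here the encoding is its own query, and the fact that distinct unit vectors have inner product below $1$ replaces all of these steps. In addition, the original Lemma~1 assumes $D_h\ge D_\out$ and leaves the other case to a remark, while \eqref{eq:params} handles both.

\paragraph{Remark for other grids.}
The proof never reads the coordinates of a shift. It therefore holds verbatim on $\Z^d$, for instance for sequences or video, still with $D_p=2$. The quadratic encoding of $\Z^d$ has dimension $d+1$.

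\paragraph{Remark on the rate of convergence.}
The parameters \eqref{eq:params} do not depend on $\Omega$, but the speed of convergence depends on $\Omega$ and on the encoding. The quadratic encoding is better in this respect, thanks to its Gaussian tails. Neither theorem asserts a rate, but one is easily obtained. The proof uses only that $\|\vr_\vDelta\|=1$ and $\langle\vr_\vDelta,\vr_\vdelta\rangle<1$ for $\vDelta\in S$ and $\vdelta\ne\vDelta$. For $N_h\ge4$ we may thus space the shifts of $S$ evenly on the unit circle and send all other shifts to the origin. By \eqref{eq:limit}, each head then puts probability at most $|\Omega|\,e^{-\alpha(1-\cos(2\pi/N_h))}$ away from its target.

\section{Related Work}
\label{sec:related}

We review the earlier proofs of the theorem and then the origin of our tools.

The closest work is that of \citet{cordonnier2020}. The theorem is theirs, and so are the ideas of switching off the content terms, using one head per shift and letting the scores diverge. Their quadratic encoding was reused by \citet{dascoli2021} to initialize vision transformers. Earlier, \citet{andreoli2019} had placed attention and convolution in a common framework.

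\citet{li2021} extended the theorem to inputs made of patches and proved lower bounds on the number of heads. Their model has a freely trainable bias for every shift, which makes it immediate to select a pixel, and their statement contains no bound on $D_p$. Imitating this in \eqref{eq:score} with one-hot vectors takes $K^2$ dimensions, so it does not give the theorem with $D_p=3$ for any $K\ge2$. Our proof is as direct as the one-hot argument but keeps the dimension constant, because it asks the vectors to be distinct and not orthogonal.

Selecting a position by an inner product of unit vectors is not our idea. \citet[Lemma~4 and Proposition~5]{liu2023} use points on a circle in this way to simulate automata. The layer-norm hash of \citet{merrill2024} rests on the same inequality, and \citet[Section~5.3]{yang2025} survey such lookup constructions. What we add is the observation that this device, applied to relative shifts, yields the whole convolution theorem in a stronger form.

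The scores in Appendix~\ref{app:scalar} are multiples of a single scalar encoding, as in ALiBi \citep{press2022}. \citet{wang2024} combine many such heads to approximate a shift. In our setting the encoding may be chosen, which lets interpolation take the place of approximation.

\section{Conclusion}

Self-attention can express convolution because a unit vector is better aligned with itself than with any other unit vector. No relation between the encoding and distances in the image is required, and two dimensions leave room for all shifts. Which encodings make convolutional behavior easy to \emph{learn} is a separate question, and there the smoothness of the quadratic encoding may well matter.

\appendix
\bigskip
\noindent{\LARGE\textsc{Appendix}}

\section{Necessity of the Limit}
\label{app:limit}

With one head per shift, ``expresses'' cannot be strengthened to equality at finite parameters. The argument adds the positivity of the softmax to a dimension count of the kind used by \citet[Lemma~3]{cordonnier2020} and \citet[Theorem~5]{li2021}.

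\begin{proposition}
Suppose that the matrices $(\mW_\vDelta)_{\vDelta\in S}$ are linearly independent, which is the generic case when $D_\inp C\ge|S|$. Let $\vq$ be interior and let $|\Omega|>|S|$. Then no self-attention layer with $|S|$ heads and finite parameters has its first $C$ outputs at $\vq$ equal to $\Conv(\mX)_\vq$ for all $\mX$.
\end{proposition}

\begin{proof}
Suppose that such a layer exists. Let $\mU_h$ consist of the first $C$ columns of $\mW^{(h)}_\val\mW^{(h)}_\out$, and let $p_{h,\vk}>0$ be the value of $a^{(h)}_{\vq,\vk}$ at the zero image. Evaluating both layers at the zero image shows that their biases agree on these $C$ channels. Now evaluate them at $t\mX$, cancel the biases, divide by $t$ and let $t\to0$. The probabilities are continuous in the input, so
\[
\sum_{\vk\in\Omega}\mX_\vk\sum_h p_{h,\vk}\,\mU_h=\sum_{\vDelta\in S}\mX_{\vq+\vDelta}\,\mW_\vDelta
\qquad\text{for all }\mX.
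\]
Comparing the coefficients of $\mX_{\vq+\vDelta}$ puts every $\mW_\vDelta$ in the span of the $|S|$ matrices $\mU_h$. These matrices are therefore linearly independent. But a pixel $\vk\in\Omega$ outside $\vq+S$ gives the relation $\sum_h p_{h,\vk}\mU_h=\bm{0}$ with positive coefficients, a contradiction.
\end{proof}

\section{Scalar Positional Encoding}
\label{app:scalar}

When $D_p=1$, a purely positional head can single out only the shift with the largest or the smallest code. The theorem nevertheless survives, because the heads can act together as the monomials of a polynomial. In this appendix the parameters may depend on $|\Omega|$.

\begin{proposition}
Let $D_p=1$, and consider a convolutional layer with $N$ shifts and $C=\min(D_h,D_\out)$ output channels.
\begin{itemize}
\item[(i)] Self-attention with $N$ heads expresses this layer.
\item[(ii)] With $N+1$ heads, there are finite parameters for which $\MHSA(\mX)_\vq=[\Conv(\mX)_\vq\ \bm{0}]$ for all $\mX$ and all interior $\vq$.
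\end{itemize}
\end{proposition}

\begin{proof}
Write $S=\{\vDelta_1,\dots,\vDelta_N\}$ and let $\alpha\ge0$. Set $r_{\vDelta_j}=j$, and $r_\vdelta=-\alpha$ for $\vdelta\notin S$. Take heads $h=0,\dots,N$ with the parameters used for Theorem~\ref{thm:main}, except for $\vv$ and $\mW_\val$. Choose $\vv=[h\ \bm{0}]$, so that head $h$ has scores $h\,r_{\vk-\vq}$. Its softmax denominator is the same at all interior pixels, namely
\[
Z_h=\sum_{j=1}^N e^{hj}+(|\Omega|-N)\,e^{-h\alpha}.
\]
Given a polynomial $\mP(x)=\sum_{h=0}^N x^h\mP_h$ with coefficients in $\R^{D_\inp\times C}$, choose $\mW^{(h)}_\val=[Z_h\mP_h\ \bm{0}]$. By \eqref{eq:mhsa}, the first $C$ outputs at an interior pixel $\vq$ are $\vb+\sum_{\vk}\mX_\vk\,\mP(e^{r_{\vk-\vq}})$, and the others vanish.

Lagrange interpolation, applied to each entry, lets us prescribe $\mP$ at $N+1$ distinct points. We use $N$ of them to require $\mP(e^j)=\mW_{\vDelta_j}$ for $j=1,\dots,N$. The first $C$ outputs become
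\[
\Conv(\mX)_\vq+\sum_{\vk\in\Omega\setminus(\vq+S)}\mX_\vk\,\mP(e^{-\alpha}).
\]
For (i), let the last condition be $\mP(0)=\bm{0}$. Then $\mP_0=\bm{0}$, so head $0$ can be deleted. Moreover $\mP$ does not depend on $\alpha$, so $\mP(e^{-\alpha})\to\bm{0}$ as $\alpha\to\infty$. For (ii), take $\alpha=0$ and let the last condition be $\mP(1)=\bm{0}$.
\end{proof}

\end{document}
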